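# DONSKER THEOREMS AND STRONG APPROXIMATION FOR REVERSIBLE MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

Let $\mathbf X$ be a stationary reversible Markov process, ergodic in total variation and observed on $[0,T]$. For scalar diffusions, van der Vaart and van Zanten showed that every pregaussian class of functions is Donsker. We prove that $\mathbf X$ has this property if and only if its occupation measure has a density whose supremum is $O_{\mathbf P}(T)$. The property thus extends to certain jump processes and diffusions on fractals, and it fails for all ergodic gradient diffusions in dimension $d\ge2$. We also construct one coupling with the Gaussian limit which, whenever the limit field is bounded, attains the rate $T^{-1/2}$ for all pregaussian classes, with a constant of optimal order. For periodic gradient diffusions in dimension two and three, it attains this rate for all bounded Vapnik–Chervonenkis classes, and it approximates kernel estimators of the invariant density uniformly over anisotropic bandwidths.

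*MSC2020 subject classifications.* 60F17, 60J55, 62M05, 62G07.

*Key words and phrases.* Ergodic diffusion, Donsker class, local time, Gaussian free field, strong approximation.

## 1. Introduction

A continuous trajectory of an ergodic process can reveal its invariant law more accurately than an i.i.d. sample does. Two results on scalar diffusions are the standard illustrations. First, the invariant density can be estimated at the parametric rate. Second, by a theorem of van der Vaart and van Zanten [21], the empirical process satisfies a uniform CLT as soon as its Gaussian limit exists as a tight process. Neither holds in general for i.i.d. data, and both are proved by means of local time. Strauch [17] starts from these two results and asks what remains of them in higher dimension, where local time is unavailable. She uses Poincaré and Nash inequalities to derive fast adaptive rates for kernel estimators of the invariant density.

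Less is known about the second result. Rohde and Strauch [16] recover it for suitably smoothed empirical processes of multidimensional diffusions. Deo [6] proves the Donsker property for a range of Besov balls and leaves open whether pregaussian classes can fail to be Donsker for $d\ge2$. Two basic questions thus remain. Is local time a convenience of the proof, or is it necessary? And does one need continuous paths, on which the martingale argument of [21] depends? We answer both for reversible processes on general state spaces. We then show that a quantitative advantage over i.i.d. sampling persists in dimension two and three.

*The general Markov framework.* The following assumptions are in force throughout.

**DEFINITION 1.1.** Let $\mu$ be a probability measure on a Polish space $E$. We denote by $\mathbf X=(X_t)_{t\ge0}$ a right-continuous Markov process on $E$, with transition function $P_t$, such that:

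- $(\mathcal M1)$ $\mathbf X$ is stationary and reversible, with $X_0\sim\mu$;
- $(\mathcal M2)$ $\delta_t(x):=\sup_B|P_t(x,B)-\mu(B)|$ satisfies $\int\delta_t\,d\mu\to0$ as $t\to\infty$.

This covers the scalar diffusions of [21] and all ergodic solutions, on $\mathbb R^d$ or on the torus $\mathbb T^d$, of

$$dX_t=-\nabla V(X_t)\,dt+dW_t,\qquad V\in C^2.\tag{1.1}$$

Write $f_\circ:=f-\mu(f)$. The occupation measure and the empirical process are

$$A_T(f):=\int_0^Tf(X_t)\,dt,\qquad \mathbb G_T(f):=T^{-1/2}A_T(f_\circ).$$

The local time is $\ell_T:=dA_T/d\mu$, and we set $\|\ell_T\|_\infty:=\infty$ if this density does not exist. The Gaussian limit of $\mathbb G_T$ is denoted by $\mathbb G$, and $\|Z\|_{\mathcal F}:=\sup_{f\in\mathcal F}|Z(f)|$.

*Statement of main results.* Our first result (Theorem 3.2) is the equivalence

$$\text{every pregaussian class is Donsker}\iff\|\ell_T\|_\infty=O_{\mathbf P}(T).\tag{1.2}$$

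No spectral gap, path continuity or heat kernel bound is assumed. For the model (1.1), the two sides of (1.2) hold exactly when $d=1$. On $\mathbb T^d$, $d\ge2$, there is even a pregaussian class of sets for which the uniform law of large numbers fails.

Our second result (Theorem 4.3) gives the speed of convergence. Let $M$ be the expected sup-norm of the limit field. If $M<\infty$, then for each $T$ there is a single coupling such that

$$\mathbf E\|\mathbb G_T-\mathbb G\|_{\mathcal F}\le C\,\frac{M}{\sqrt T}\,\mathbf E\|\mathbb G\|_{\mathcal F}\qquad\text{for all classes }\mathcal F.\tag{1.3}$$

The constant $C$ is absolute, and the factor $M/\sqrt T$ cannot be improved in general. For a finite chain, $M^2$ is comparable to the cover time [7].

The coupling also exists for some processes without local time. Under the Poincaré and Nash inequalities with dimension parameter below four, it has error $O(T^{-1/2})$ on every bounded VC class (Corollary 4.4). For comparison, no coupling of $N$ uniform i.i.d. points in the $d$-dimensional cube improves on the order $N^{-1/(2d)}$ over the class of balls [4]. Existing strong approximations for Markov processes, such as [13, 14], treat finitely many functions, under more general dynamics and uniformly in time.

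The proofs use isomorphism theorems, which relate occupation measures to squared Gaussian fields [3, 8, 9, 18, 19]. Marcus and Rosen [11] used this link to characterise boundedness and continuity of local times, and Ding, Lee and Peres [7] used it to determine cover times. Here it has to be applied to all classes of functions at once, and for the necessity in (1.2) we may not assume that local time exists.

*Outline of the paper.* Section 2 fixes notation and recalls standard facts. The equivalence (1.2) is the subject of Section 3. Section 4 presents the coupling and its application to invariant density estimation. The main proofs are given in Appendices A–C.

## 2. Preliminaries

The norms $\|\cdot\|_p$ and the pairing $\langle\cdot,\cdot\rangle$ refer to $\mu$, as does the term *density*. The constants $C,c>0$ may change from line to line.

The semigroup $(P_t)$ is symmetric and strongly continuous on $L^2(\mu)$, with generator $L$. With $\Delta u:=u(X_t)-u(X_0)$, put

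$$\mathcal E_t(u,v):=t^{-1}\langle u-P_tu,v\rangle=(2t)^{-1}\mathbf E[\Delta u\,\Delta v].$$

As $t\downarrow0$, $\mathcal E_t(u,u)$ increases to the Dirichlet form $\mathcal E(u)$, whose domain is $\mathbb D$. Both $\mathbb D\cap L^\infty$ and the domain of $L$ are dense in $\mathbb D$. For bounded $q$, the Feynman–Kac formula reads

$$\mathbf E\big[e^{A_t(q)}\mid X_0\big]=(e^{t(L+q)}1)(X_0).\tag{2.1}$$

### 2.1. Functional inequalities

Some applications assume a Poincaré inequality and a Nash inequality of dimension $n>0$:

$$\|u_\circ\|_2^2\le C_0\,\mathcal E(u),\tag{PI}$$

$$\|u\|_2^{n+2}\le\big(C_1\|u\|_2^2+C_2\,\mathcal E(u)\big)^{n/2}\|u\|_1^2.\tag{NI}$$

Together they imply (see [1, Sections 4.2 and 6.3])

$$\|P_tf_\circ\|_\infty\le Ct^{-n/2}e^{-ct}\|f\|_1,\qquad t>0,\tag{2.2}$$

with constants depending on $n,C_0,C_1,C_2$. For (1.1) on $\mathbb T^d$, both hold with $n=d$ and constants depending only on $d$ and $\|V\|_\infty$. We use the torus in these applications because, for diffusions, the two inequalities force a finite diameter [1, Section 6.6].

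### 2.2. The Gaussian limit

For $f\in L^1(\mu)$, let

$$\sigma^2(f):=2\sup\{\langle f_\circ,u\rangle^2:u\in\mathbb D\cap L^\infty,\ \mathcal E(u)\le1\},$$

and let $\mathbb H:=\{f:\sigma(f)<\infty\}$. Then $\sigma$ is a Hilbertian seminorm on $\mathbb H$ which vanishes only on constants. For $f=-Lu$, one has $\sigma^2(f)=2\mathcal E(u)$ and $\mathbb G_T(f)\Rightarrow\mathcal N(0,\sigma^2(f))$ by [5]. By the Riesz representation theorem, such functions are $\sigma$-dense in $\mathbb H$.

Let $\mathbb G$ be the centred linear Gaussian process on $\mathbb H$ with variance $\sigma^2$. To avoid measurability questions, a *class* is a countable subset of $\mathbb H$. A class $\mathcal F$ is *pregaussian* if $\mathbb G$ has a tight version in $\ell^\infty(\mathcal F)$. It is *Donsker* if, in addition, $\mathbb G_T\Rightarrow\mathbb G$ in $\ell^\infty(\mathcal F)$.

We use the following facts; see [10], and [20] for (G3). In (G3) and (G4), we assume $0\in\mathcal F$ and $Z(0)=0$.

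- (G1) The expected seminorm of a centred Gaussian vector is monotone in its covariance matrix.
- (G2) The moments of such a seminorm are equivalent, with constants depending only on their orders.
- (G3) If $\mathbf P(|Z(f)-Z(g)|\ge r)\le2\exp(-r^2/(2\sigma^2(f-g)))$ for all $f,g\in\mathcal F$ and $r>0$, then $\mathbf E\|Z\|_{\mathcal F}\le C\,\mathbf E\|\mathbb G\|_{\mathcal F}$.
- (G4) If $Z$ lies in the first or second Wiener chaos, then $\mathbf E\|Z\|_{\mathcal F}\le C\int_0^\infty\log N(\varepsilon)\,d\varepsilon$. Here $N(\varepsilon)$ is the covering number of $\{Z(f):f\in\mathcal F\}$ in $L^2(\mathbf P)$.

## 3. Necessary and sufficient conditions

### 3.1. An exponential inequality

The Bernstein-type inequality used in [16, 17] contains a term involving $\|f\|_\infty$, which prevents chaining with respect to $\sigma$ alone. A bound on the local time removes this term, even if the process jumps.

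**PROPOSITION 3.1.** *For all $f\in\mathbb H$ and $T,K,r>0$,*

$$\mathbf P\big(\mathbb G_T(f)\ge r,\ \|\ell_T\|_\infty\le KT\big)\le\exp\Big(-\frac{r^2}{2K\sigma^2(f)}\Big).\tag{3.1}$$

By (G3), every class therefore satisfies

$$\mathbf E\big[\|\mathbb G_T\|_{\mathcal F}\,\mathbf 1\{\|\ell_T\|_\infty\le KT\}\big]\le C\sqrt K\,\mathbf E\|\mathbb G\|_{\mathcal F}.\tag{3.2}$$

### 3.2. Main result

The characterisation includes a criterion that involves only the Dirichlet form. Define

$$\operatorname{Cap}_T(B):=\inf\{T\mathcal E(u)+\|u\|_2^2:u\in\mathbb D,\ u=1\ \mu\text{-a.e. on }B\}.$$

Let $R=R_T:=(T^{-1}-L)^{-1}$, and let $\Phi=\Phi_T$ be the centred Gaussian process on $L^2(\mu)$ with covariance $\langle f,Rg\rangle$. For a Borel set $S$, let $M_T(S)$ be the supremum of $\mathbf E\|\Phi\|_{\mathcal F}$ over all finite sets $\mathcal F$ of bounded probability densities vanishing outside $S$.

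**THEOREM 3.2.** *Under $(\mathcal M1)$ and $(\mathcal M2)$, the following are equivalent.*

1. *Every pregaussian class is Donsker.*
2. *Every pregaussian class $\mathcal F\subset L^\infty$ satisfies $\|\mathbb G_T\|_{\mathcal F}=O_{\mathbf P}(1)$ as $T\to\infty$.*
3. *For every $\varepsilon>0$ there is $K<\infty$ such that, for all large $T$, some Borel set $S$ satisfies $\operatorname{Cap}_T(S^c)\le\varepsilon$ and $M_T(S)\le K\sqrt T$.*
4. *$\|\ell_T\|_\infty=O_{\mathbf P}(T)$ as $T\to\infty$.*

**COROLLARY 3.3.** *For an ergodic solution of (1.1) on $\mathbb R^d$, every pregaussian class is Donsker if and only if $d=1$.*

PROOF. For $d=1$, condition 4 is established in [21, Section 4]. For $d\ge2$, Brownian motion has a range of Lebesgue measure zero. By Girsanov's theorem, so does $\mathbf X$. Hence $A_T$ is singular, and condition 4 fails. $\square$

The failure in higher dimension is not merely a matter of unbounded envelopes.

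**EXAMPLE 3.4.** Consider (1.1) on $\mathbb T^d$, $d\ge2$. As in [17], put

$$\psi_2^2(v):=1\vee\log(1/v),\qquad\psi_d^2(v):=v^{2/d-1}\quad(d\ge3).$$

Divide the torus into cubes $B$ of volume $v=k^{-d}$, and write $\psi=\psi_d(v)$. By (2.2),

$$\sigma^2(\mathbf 1_B)\le C\int_0^\infty\min(v,v^2t^{-d/2}e^{-ct})\,dt\le Cv^2\psi^2.$$

The usual cut-off functions, logarithmic if $d=2$, give $\operatorname{Cap}_T(B)\le CT\psi^{-2}$ for $T\ge1$.

Let $\mathcal F_k$ consist of the indicators of all unions of at most $v^{-1}\psi^{-5/3}$ cubes. Hölder's inequality gives

$$\mathbf E\|\mathbb G\|_{\mathcal F_k}\le(v^{-1}\psi^{-5/3})^{3/4}\Big(\sum_B\mathbf E\,\mathbb G(\mathbf 1_B)^4\Big)^{1/4}\le C\psi^{-1/4}.$$

The union $\mathcal F$ of the $\mathcal F_k$, along a sequence for which these bounds are summable, is therefore pregaussian.

By Lemma B.1 below, the expected number of cubes charged by $A_T$ is at most $CTv^{-1}\psi^{-2}$. So, with probability at least $1-CT\psi^{-1/3}$, a set from $\mathcal F_k$ carries all of $A_T$. Its $\mu$-measure is at most $C\psi^{-5/3}$. Letting $k\to\infty$, we find $\|T^{-1}A_T-\mu\|_{\mathcal F}=1$ almost surely, for every $T\ge1$.

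## 4. Strong approximation

### 4.1. An isomorphism theorem for the stationary process

Consider the following condition.

(HS) The operator $-L$ has an orthonormal eigenbasis $1,e_1,e_2,\dots$, with eigenvalues $0,\lambda_1,\lambda_2,\dots$, such that $\tau:=(\sum_k\lambda_k^{-2})^{1/2}<\infty$.

Let $\xi=(\xi_k)$ be i.i.d. standard normal. For bounded $f$, set

$$\phi(f):=\sum_k\frac{\langle f,e_k\rangle}{\sqrt{\lambda_k}}\,\xi_k,\qquad Q(f):=\frac12\sum_{j,k}\frac{\langle fe_j,e_k\rangle}{\sqrt{\lambda_j\lambda_k}}\,(\xi_j\xi_k-\mathbf 1_{j=k}).$$

Thus $\phi$ is the Gaussian free field with zero average, $\sqrt2\phi$ is a version of $\mathbb G$, and $2Q$ is the Wick square of $\phi$. Since $2/(\lambda_j\lambda_k)\le\lambda_j^{-2}+\lambda_k^{-2}$, Bessel's inequality gives

$$2\,\mathbf EQ(f)^2=\sum_{j,k}\frac{\langle fe_j,e_k\rangle^2}{\lambda_j\lambda_k}\le\sum_j\lambda_j^{-2}\|fe_j\|_2^2\le\tau^2\|f\|_\infty^2.\tag{4.1}$$

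**PROPOSITION 4.1.** *Assume (HS), and let $\xi$ be independent of $\mathbf X$. For $s\in\mathbb R$, put $\theta:=(s-Q(1))_+$. Then, as processes indexed by bounded $f$,*

$$A_\theta(f)+Q(f)\overset{d}{=}\theta\mu(f)+\sqrt{2\theta}\,\phi(f)+Q(f).\tag{4.2}$$

This is a variant of the second Ray–Knight theorem [8]. Versions with Wick squares appear in [9, 19], and for finite chains (4.2) can also be derived from the Ward identity in [3, Lemma 2.1]. In the classical theorem, the process is stopped at an inverse local time, which has fluctuations of order $\sqrt s$. The time $\theta$ has fluctuations of order one, and this is what produces the rate $T^{-1/2}$ below.

### 4.2. Main results

The constants in the next two theorems are absolute.

**THEOREM 4.2.** *Assume (HS). For every $T>0$ there is a coupling of $\mathbf X$ and $\mathbb G$ such that, for all classes $\mathcal F\subset L^\infty$,*

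$$\mathbf E\|\mathbb G_T-\mathbb G\|_{\mathcal F}\le\frac C{\sqrt T}\Big(\sqrt\tau\,\mathbf E\|\mathbb G\|_{\mathcal F}+\mathbf E\sup_{f\in\mathcal F}|Q(f_\circ)|\Big).$$

Let $\mathcal U$ be a countable set of bounded functions which is dense in the unit ball of $L^1(\mu)$. Put $\sigma_*:=\sup_{\mathcal U}\sigma$ and $M:=\mathbf E\|\mathbb G\|_{\mathcal U}$, with $M:=\infty$ if $\sigma_*=\infty$.

**THEOREM 4.3.** *Suppose that $M<\infty$.*

*(a) Condition (HS) holds, $\mathbb H=L^1(\mu)$, and the coupling of Theorem 4.2 satisfies (1.3).*

*(b) If $\sigma_*^2\le c\min(T,M^2)$, then every coupling satisfies*

$$\mathbf E\|\mathbb G_T-\mathbb G\|_{\mathcal U}\ge c\,\frac M{\sqrt T}\,\mathbf E\|\mathbb G\|_{\mathcal U}.$$

For a finite chain, the condition in (b) says that the maximal expected hitting time is small compared with both $T$ and the cover time.

**COROLLARY 4.4.** *Assume (PI) and (NI).*

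*(a) If $n<2$, then $M<\infty$. Hence every pregaussian class is Donsker, with coupling error $O(T^{-1/2})$.*

*(b) If $n<4$, then (HS) holds. For all classes $\mathcal F$ of functions bounded by one, the coupling satisfies*

$$\mathbf E\|\mathbb G_T-\mathbb G\|_{\mathcal F}\le\frac C{\sqrt T}\int_0^1\log\big(2N(\varepsilon,\mathcal F,L^2(\mu))\big)\,d\varepsilon,$$

*where $C=C(n,C_0,C_1,C_2)$.*

Part (a) applies to the symmetric $\alpha$-stable process on the circle with $\alpha>1$, where $n=2/\alpha$. It also applies to Brownian motion on the Sierpiński gasket, where $n=\log9/\log5$ (see [2]). Part (b) applies to (1.1) on $\mathbb T^2$ and $\mathbb T^3$.

**REMARK 4.5.** The bound in (b) fails for Brownian motion on $\mathbb T^d$, $d\ge5$. Divide the torus into cubes $B$ of volume $v\asymp T^{-d/(d-2)}$. Testing against a bump function gives $\sigma^2(\mathbf 1_B)\ge cv^{1+2/d}\asymp Tv^2$. On the other hand, $\mathbb G_T(\mathbf 1_B)\ge-\sqrt Tv$. So every coupling has $\mathbf E|\mathbb G_T(\mathbf 1_B)-\mathbb G(\mathbf 1_B)|\ge c\sqrt Tv$. By the inequalities of Khintchine and Jensen, some $f=\sum_B\pm\mathbf 1_B$ then satisfies

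$$\mathbf E|\mathbb G_T(f)-\mathbb G(f)|\ge c\sqrt{Tv}\asymp T^{-1/(d-2)}.$$

### 4.3. Invariant density estimation in dimension two and three

Let $\mathsf K$ be a Lipschitz kernel supported in $[-1/2,1/2]$. For $\mathbf h\in(0,1]^d$, put $V_{\mathbf h}:=\prod_jh_j$ and $\mathbb K_{\mathbf h}(y):=V_{\mathbf h}^{-1}\prod_j\mathsf K(y_j/h_j)$, extended periodically. The estimator studied in [17] is $\widehat\rho_{\mathbf h}(x):=T^{-1}A_T(\mathbb K_{\mathbf h}(\cdot-x))$.

**COROLLARY 4.6.** *Consider (1.1) on $\mathbb T^d$, $d\in\{2,3\}$. For $T\ge2$, the coupling of Theorem 4.2 satisfies*

$$\mathbf E\sup_{\mathbf h\in[T^{-3},1]^d}\ \sup_{x\in\mathbb T^d}\frac{\big|\widehat\rho_{\mathbf h}(x)-\mathbf E\widehat\rho_{\mathbf h}(x)-T^{-1/2}\mathbb G(\mathbb K_{\mathbf h}(\cdot-x))\big|}{\psi_d^2(V_{\mathbf h})}\le C\,\frac{\log T}T.$$

*Here the Gaussian term is taken continuous in $(x,\mathbf h)$, and $C$ depends only on $\mathsf K$ and $\|V\|_\infty$.*

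The selection rule of [17] is built on the bound $\psi_d(V_{\mathbf h})\sqrt{\log T/T}$ for the stochastic error. Corollary 4.6 says that this error is Gaussian up to the *square* of that bound. Because the statement is uniform in $\mathbf h$, it also applies at data-driven bandwidths.

*Open cases.* Theorem 3.2 concerns all classes at once. It does not characterise the individual Donsker classes of a multidimensional diffusion. We also leave open the case $n=4$ of Corollary 4.4(b), and our proofs do not cover nonreversible processes.

## APPENDIX A: SUFFICIENCY OF BOUNDED LOCAL TIME

**PROOF OF PROPOSITION 3.1.** We apply the Feynman–Kac method for deviation bounds (cf. [22]) to a convex set that incorporates the constraint on $\ell_T$.

Let $I(g):=\mathcal E(\sqrt g)$ for probability densities $g$, and $I:=\infty$ elsewhere on $L^1$. On densities,

$$I(g)=\sup_{t>0}\,t^{-1}\big(1-\mathbf E\sqrt{g(X_0)g(X_t)}\big),$$

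so $I$ is convex and lower semicontinuous. For bounded $q$, let $\Lambda(q):=\sup_g\{\langle q,g\rangle-I(g)\}$. Because $\mathcal E(|u|)\le\mathcal E(u)$, this is the top of the spectrum of $L+q$. Hence $\mathbf Ee^{A_T(q)}\le e^{T\Lambda(q)}$ by (2.1).

The event in (3.1) says that $\ell_T/T$ belongs to

$$\mathcal C:=\{g:0\le g\le K,\ \mu(g)=1,\ \langle f_\circ,g\rangle\ge r/\sqrt T\}.$$

We may assume that $\mathcal C\neq\emptyset$. This set is convex, bounded and closed in $L^2$, hence weakly compact. Markov's inequality, the minimax theorem and convex duality give in turn

$$-\frac1T\log\mathbf P(\ell_T/T\in\mathcal C)\ge\sup_q\inf_{g\in\mathcal C}\{\langle q,g\rangle-\Lambda(q)\}=\inf_{g\in\mathcal C}\sup_q\{\langle q,g\rangle-\Lambda(q)\}=\inf_{\mathcal C}I.$$

The map $y\mapsto y^2$ is $2\sqrt K$-Lipschitz on $[0,\sqrt K]$, so $\mathcal E(g)\le4KI(g)$ on $\mathcal C$. Therefore

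$$r^2/T\le\langle f_\circ,g\rangle^2\le\tfrac12\sigma^2(f)\,\mathcal E(g)\le2K\sigma^2(f)\,I(g),\qquad g\in\mathcal C.\qquad\square$$

**PROOF OF THEOREM 3.2, 4 ⇒ 1.** Since $\|\ell_T\|_\infty$ increases with $T$, condition 4 makes it almost surely finite for every $T$.

Given $f\in\mathbb H$, choose $f_k=-Lu_k$ with $\sigma(f-f_k)\to0$. By (3.1) and condition 4,

$$\lim_k\limsup_T\mathbf P(|\mathbb G_T(f-f_k)|>\varepsilon)=0\qquad\text{for all }\varepsilon>0.$$

The CLT thus extends from the $f_k$ to $f$, and linearity gives finite-dimensional convergence.

Let $\mathcal F$ be pregaussian. By (3.2), $\mathbb G_T$ lies in $\ell^\infty(\mathcal F)$ almost surely. Moreover, $\mathcal F$ is totally bounded for $\sigma$, and $\mathcal F_\delta:=\{f-g:f,g\in\mathcal F,\ \sigma(f-g)<\delta\}$ satisfies $\mathbf E\|\mathbb G\|_{\mathcal F_\delta}\to0$ as $\delta\to0$. By (3.2),

$$\mathbf P(\|\mathbb G_T\|_{\mathcal F_\delta}>\varepsilon)\le\mathbf P(\|\ell_T\|_\infty>KT)+C\varepsilon^{-1}\sqrt K\,\mathbf E\|\mathbb G\|_{\mathcal F_\delta}.$$

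Letting $T\to\infty$, $\delta\to0$ and $K\to\infty$, in this order, proves asymptotic equicontinuity. $\square$

The implication 1 ⇒ 2 is immediate. It remains to prove 2 ⇒ 3 ⇒ 4.

## APPENDIX B: NECESSITY OF BOUNDED LOCAL TIME

### B.1. Preliminaries

Let $\zeta$ be exponential with mean $T$ and independent of $\mathbf X$. For bounded $f$, the Markov property gives

$$\mathbf EA_\zeta(f)=T\mu(f),\qquad\mathbf EA_\zeta(f)^2=2T\langle f,Rf\rangle.\tag{B.1}$$

**LEMMA B.1.** *For bounded $q\ge0$,*

$$1-\mathbf Ee^{-A_\zeta(q)}=\min_{u\in\mathbb D}\{T\mathcal E(u)+\|u\|_2^2+T\langle q,(1-u)^2\rangle\}.\tag{B.2}$$

*For every Borel set $B$, we have $\operatorname{Cap}_T(B)=\mathbf P(A_\zeta(B)>0)$. There are bounded functions $\nu_k\ge0$, vanishing outside $B$, such that*

$$0\le R\nu_k\le1,\qquad p_k:=T\mu(\nu_k)=\mu(R\nu_k)\uparrow\operatorname{Cap}_T(B).$$

*In particular, $T\langle\nu_k,R\nu_k\rangle\le p_k$.*

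PROOF. The minimiser in (B.2) is $u=(T^{-1}+q-L)^{-1}q$. By (2.1), $1-u(X_0)=\mathbf E[e^{-A_\zeta(q)}\mid X_0]$, so $0\le u\le1$. With $\nu:=q(1-u)$, we have $u=R\nu$, and the minimum equals $T\mu(\nu)=\mu(u)$. This proves (B.2).

Now take $q=k\mathbf 1_B$. The minima increase to $\mathbf P(A_\zeta(B)>0)$ and are at most $\operatorname{Cap}_T(B)$. Any weak limit point in $\mathbb D$ of the minimisers equals one on $B$. Lower semicontinuity then shows that the limit of the minima is $\operatorname{Cap}_T(B)$. $\square$

We need a standard Gaussian integral. Let $\mathsf B$ be a nonnegative Hilbert–Schmidt operator on $\ell^2$, let $b\in\ell^2$, and put $\mathsf Q:=\frac12\sum_{j,k}\mathsf B_{jk}(\xi_j\xi_k-\mathbf 1_{j=k})$. Diagonalising $\mathsf B$ shows that $\mathbf Ee^{-\mathsf Q}<\infty$ and

$$\mathbf Ee^{-\mathsf Q-b\cdot\xi}=\mathbf Ee^{-\mathsf Q}\,\exp\Big(-\tfrac12\min_{y\in\ell^2}\{|y|^2+y\cdot\mathsf By-2b\cdot y\}\Big).\tag{B.3}$$

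We also need point values of random fields. Given $S$ with $\mu(S)>0$, fix increasing finite partitions of $S$ which generate its Borel sets. Let $f_{k,x}:=\mathbf 1_B/\mu(B)$, where $B$ is the cell of the $k$th partition containing $x$. For a random element $Z$ of $L^1(S)$, put $Z(x):=\lim_k\langle f_{k,x},Z\rangle$. By martingale convergence and Fubini's theorem, this limit exists almost surely for $\mu$-a.e. $x$ and defines a version of $Z$. Identities in law between such fields therefore hold at almost every finite family of points. If $x_1,x_2,\dots$ are drawn independently from $\mu(\cdot\mid S)$, then

$$\max_{j\le N}Z(x_j)\uparrow\operatorname{ess\,sup}_SZ\quad\text{almost surely}.\tag{B.4}$$

The next lemma is the isomorphism theorem of [8, 18], adapted to our setting.

**LEMMA B.2.** *Suppose that $\langle f,Rf\rangle\le\kappa$ for all bounded probability densities $f$ vanishing outside $S$. Then, on $S$, the process $\Phi$ is given by a Gaussian element of $L^2(S)$ with pointwise variances at most $\kappa$, and $A_\zeta$ has a density $\ell$.*

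*Let $Y$ be twice the sum of a Poisson$(\alpha)$ number of independent copies of $\ell$, independent of $\Phi$. Then*

$$Y+\Phi^2\overset d=(\sqrt{2\alpha T}+\Phi)^2\quad\text{on }S.\tag{B.5}$$

PROOF. The compression of $R$ to the step functions of the $k$th partition has trace $\int_S\langle f_{k,x},Rf_{k,x}\rangle\,\mu(dx)\le\kappa$. Hence $\mathbf 1_SR\mathbf 1_S$ is of trace class, which gives the claim on $\Phi$.

By (B.1), the increasing sequence $\int_SA_\zeta(f_{k,x})^2\mu(dx)$ has expectations at most $2T\kappa$. So the martingale $x\mapsto A_\zeta(f_{k,x})$ is almost surely bounded in $L^2(S)$. Since $A_\zeta$ almost surely charges no null cell, the limit is a density.

The squared Cameron–Martin norm of $\Phi$ is $\mathcal E(u)+T^{-1}\|u\|_2^2$. Let $q\ge0$ be bounded and vanish outside $S$. By (B.3) and (B.2),

$$\frac{\mathbf E\exp(-\frac12\langle q,(\sqrt{2\alpha T}+\Phi)^2\rangle)}{\mathbf E\exp(-\frac12\langle q,\Phi^2\rangle)}=\exp\big(-\alpha(1-\mathbf Ee^{-A_\zeta(q)})\big)=\mathbf Ee^{-\langle q,Y\rangle/2}.$$

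The two sides of (B.5) thus have the same Laplace functional. $\square$

**PROOF OF THEOREM 3.2, 3 ⇒ 4.** Let $\varepsilon<1$, and take $S$ as in condition 3. Then $\mu(S)>0$, and Lemma B.2 applies with $\kappa=2K^2T$. By (B.5) with $\alpha=1$, (B.4) and (G2),

$$\mathbf E\|\ell\,\mathbf 1_S\|_\infty\le C(1+K^2)T.$$

By Lemma B.1, $A_\zeta(S^c)=0$ with probability at least $1-\varepsilon$. Hence $\mathbf P(\|\ell_\zeta\|_\infty>K'T)\le2\varepsilon$ for some $K'$ not depending on $T$. The event $\{\zeta\ge T\}$ is independent of $\mathbf X$ and has probability $1/e$. So $\mathbf P(\|\ell_T\|_\infty>K'T)\le2e\varepsilon$. $\square$

### B.2. A lower bound from the isomorphism

The identity (B.5) bounds $Y$ from above. To bound it from below, we must rule out that the maximum of $Y+\Phi^2$ is mostly due to $\Phi^2$. We add a second Gaussian field and use the rotation argument of Maurey and Pisier [15].

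**LEMMA B.3.** *Let $\gamma_1,\gamma_2$ be i.i.d. centred Gaussian vectors in $\mathbb R^N$ with coordinate variances at most $\kappa$, and let $m:=\mathbf E\max|\gamma_1|$. Let $Y\ge0$ be a random vector and $a\ge0$ a bounded random variable such that, with coordinatewise squares,*

$$(Y,\gamma_1,\gamma_2)\overset d=(Y,\gamma_2,\gamma_1),\qquad(Y+\gamma_1^2,\gamma_2)\overset d=((a+\gamma_1)^2,\gamma_2).$$

*Then, for an absolute constant $C_*$ and every $a_0>0$,*

$$\mathbf E\max Y\ge\mathbf E\max(a+\gamma_1)^2-C_*\kappa(1+m^2/a_0^2)-C_*m^2\,\mathbf P(a<a_0)^{1/2}.$$

PROOF. Let $J$ be the first maximiser of $Z:=Y+\gamma_1^2+\gamma_2^2$, and let $J'$ be the first maximiser of $(a+\gamma_1)^2+\gamma_2^2$. The two identities in law give

$$\mathbf E\max Y\ge\mathbf EY(J)=\mathbf E\max Z-2\,\mathbf E\gamma_2(J)^2\ge\mathbf E\max(a+\gamma_1)^2-2\,\mathbf E\gamma_2(J')^2.\tag{B.6}$$

Put $\gamma^\omega:=\gamma_1\cos\omega+\gamma_2\sin\omega$ and $w(\omega):=\max\gamma^\omega$. The process $w$ is periodic, stationary and Lipschitz. Wherever it is differentiable, $w'(\omega)$ is the coordinate of $\partial_\omega\gamma^\omega$ at the first maximiser of $\gamma^\omega$. These two vectors are independent, so $\mathbf Ew'(\omega)^4\le3\kappa^2$ for a.e. $\omega$. Stationarity and the Hardy–Littlewood maximal inequality on the circle show that

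$$H:=\sup_{0<|\omega|\le\pi}\frac{|w(\omega)-w(0)|}{|\omega|}\quad\text{satisfies}\quad\mathbf EH^4\le C\kappa^2.$$

Write $(a+\gamma_1(J'),\gamma_2(J'))=U(\cos\omega,\sin\omega)$ with $U\ge0$ and $|\omega|\le\pi$. By the choice of $J'$,

$$a+w(0)\le U=a\cos\omega+\gamma^\omega(J')\le a\cos\omega+w(\omega).$$

Since $1-\cos\omega\ge2\omega^2/\pi^2$, this implies $a|\omega|\le5H$. On $\{a\ge a_0\}$, we obtain

$$|\gamma_2(J')|\le U|\omega|\le5H\Big(1+\frac{\max|\gamma_1|+\max|\gamma_2|}{a_0}\Big).$$

On $\{a<a_0\}$, use $|\gamma_2(J')|\le\max|\gamma_2|$. Insert both bounds into (B.6), and apply the Cauchy–Schwarz inequality and (G2). $\square$

### B.3. Proof of Theorem 3.2, 2 ⇒ 3

*Step 1: a bound that is uniform over classes.* For every $\eta>0$ there is $C_\eta$ such that, for all $t\ge C_\eta$ and all finite classes $\mathcal F\subset L^\infty$,

$$\mathbf P(\|\mathbb G_t\|_{\mathcal F}>C_\eta\,\mathbf E\|\mathbb G\|_{\mathcal F})\le\eta.\tag{B.7}$$

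Suppose not. After rescaling, there are then $t_k\ge4^k$ and finite classes $\mathcal F_k\subset L^\infty$ with $\mathbf E\|\mathbb G\|_{\mathcal F_k}=2^{-k}$ and $\mathbf P(\|\mathbb G_{t_k}\|_{\mathcal F_k}>2^k)>\eta$. Their union is pregaussian and violates condition 2.

For bounded $f$, let $\tilde f:=f-T^{-1}Rf=-LRf$. This function is bounded and centred, and

$$\sigma^2(\tilde f)=2\mathcal E(Rf)\le2\langle f,Rf\rangle.$$

For large $T$, we have $C_\eta\le\zeta\le T/\eta$ with probability at least $1-2\eta$. Apply (B.7) conditionally on $\zeta$, use (G1), and rename $\eta$. We obtain $K_\eta$ and $T_\eta$ such that, for $T\ge T_\eta$ and all finite $\mathcal F\subset L^\infty$,

$$\mathbf P\Big(\max_{f\in\mathcal F}|A_\zeta(\tilde f)|>K_\eta\sqrt T\,\mathbf E\|\Phi\|_{\mathcal F}\Big)\le\eta.\tag{B.8}$$

*Step 2: construction of $S$.* The exceptional event in (B.8) depends on $\mathcal F$. We remove this dependence by a change of density, as in the factorisation theorems of Nikishin and Maurey [12].

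Fix $\eta:=\varepsilon/16$, where $\varepsilon<1$. By $(\mathcal M2)$, choose $s$ with $\mu(\delta_s)\le\eta/8$, and let $T\ge T_\eta\vee8s$. By Markov's inequality, $\Omega_0:=\{A_\zeta(\delta_s)\le T/8\}$ has probability at least $1-\eta$. The set

$$\mathcal X:=\{\chi\in L^\infty(\mathbf P):0\le\chi\le\mathbf 1_{\Omega_0},\ \mathbf E\chi\ge1-2\eta\}$$

is convex and weak\* compact.

Let $W=\sum_iw_iA_\zeta(\tilde f_i)^4$ be a finite convex combination, where the $f_i$ are bounded and $T\langle f_i,Rf_i\rangle\le1$. Then $W^{1/4}$ is the supremum of $A_\zeta(\tilde f)$ over all $f=\sum_iw_ic_if_i$ with $\sum_iw_i|c_i|^{4/3}\le1$. The corresponding supremum of $\sqrt T\,\Phi$ has mean at most $3^{1/4}$. Applying (B.8) to increasing finite subsets gives $\mathbf P(W>3K_\eta^4)\le\eta$.

So for each $W$ there is $\chi\in\mathcal X$ with $\mathbf E[\chi W]\le3K_\eta^4$. By the minimax theorem, a single $\chi\in\mathcal X$ works for all $W$. In particular,

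$$\mathbf E[\chi A_\zeta(\tilde f)^4]\le3K_\eta^4\,(T\langle f,Rf\rangle)^2\qquad\text{for all bounded }f.\tag{B.9}$$

Define $\bar\chi:E\to[0,1]$ by $\mathbf E[\chi A_\zeta(f)]=T\langle\bar\chi,f\rangle$, and set $S:=\{\bar\chi>1/2\}$. Apply Lemma B.1 to $B=S^c$. By the Cauchy–Schwarz inequality and (B.1),

$$p_k/2\le\mathbf E[(1-\chi)A_\zeta(\nu_k)]\le\sqrt{2\eta}\,\sqrt{2p_k}.$$

Hence $\operatorname{Cap}_T(S^c)\le16\eta=\varepsilon$. In particular, $\mu(S)>0$.

*Step 3: subsets of $S$ cannot have small capacity.* Let $B\subset S$ with $\mu(B)>0$. Put $D:=\{A_\zeta(B)>0\}$ and $p:=\mathbf P(D)=\operatorname{Cap}_T(B)>0$. Take $\nu_k$ from Lemma B.1. Since $A_\zeta(\nu_k)$ vanishes outside $D$,

$$p_k/2\le\mathbf E[\chi A_\zeta(\nu_k)]=\mathbf E[\chi\mathbf 1_DA_\zeta(\tilde\nu_k)]+T^{-1}\mathbf E[\chi\mathbf 1_DA_\zeta(R\nu_k)].$$

By Hölder's inequality and (B.9), the first term is at most $2K_\eta p^{5/4}$. For the second term, recall that $0\le R\nu_k\le1$ and $\mu(R\nu_k)\le p$, so that

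$$R\nu_k\le\int_0^sP_t\nu_k\,dt+P_sR\nu_k\le\int_0^sP_t\nu_k\,dt+p+\delta_s.$$

The three summands contribute, respectively, at most

$$s\mu(\nu_k)\le p/8,\qquad pT^{-1}\mathbf E[\zeta\mathbf 1_D]\le\sqrt2\,p^{3/2},\qquad p/8.$$

The last bound holds because $\chi$ vanishes outside $\Omega_0$. Letting $k\to\infty$ gives $p/4\le(2K_\eta+2)p^{5/4}$, that is,

$$\operatorname{Cap}_T(B)\ge1/K,\qquad K:=(8K_\eta+8)^4.\tag{B.10}$$

Now let $f$ be a bounded probability density, and suppose that $B=S\cap\{Rf>t\}$ has positive measure. Then

$$tp_k/T\le\langle\nu_k,Rf\rangle=\langle R\nu_k,f\rangle\le1,$$

and (B.10) gives $t\le KT$. Thus $Rf\le KT$ on $S$. By the symmetry of $R$, every bounded probability density $f$ vanishing outside $S$ satisfies

$$Rf\le KT\quad\mu\text{-a.e. on }E.\tag{B.11}$$

So Lemma B.2 applies with $\kappa=KT$. In particular, local time exists on $S$.

*Step 4: the Gaussian field on $S$.* Fix $x_1,\dots,x_N\in S$ outside the exceptional null set, and put $m:=\mathbf E\max_j|\Phi(x_j)|<\infty$. All maxima below are taken over these points.

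Let $\alpha:=2C_*K$ and $a^2:=2\alpha T$, and take $Y$ from Lemma B.2. By symmetry and Jensen's inequality, $\mathbf E\max(a+\Phi)^2\ge a^2\vee m^2$. Since $C_*\kappa/a^2=1/4$, Lemma B.3 with $a_0=a$ yields

$$\mathbf E\max Y\ge(a^2+m^2)/4.$$

By (B.5) and (G2), $\mathbf E(\max Y)^2\le C(a^2+m^2)^2$. The Paley–Zygmund inequality gives an absolute constant $c_0>0$ such that

$$\mathbf P(\max Y\ge m^2/8)\ge c_0.\tag{B.12}$$

We now bound $\max Y$ from above by a quantity that is linear in $m$. Let $\eta':=c_0/(3\alpha)$, and assume also that $T\ge T_{\eta'}$. By (B.11),

$$A_\zeta(f_{k,x})\le|A_\zeta(\tilde f_{k,x})|+K\zeta.$$

Apply (B.8) to $\{f_{k,x_j}:j\le N\}$ and let $k\to\infty$. The Gaussian variables converge almost surely and in $L^1$, so

$$\mathbf P\big(\max\ell>K_{\eta'}\sqrt T\,m+K\zeta\big)\le\eta'.$$

With probability at least $1-c_0/3$, all copies of $\ell$ entering $Y$ therefore obey this bound. The sum of their bounds has mean $\alpha(K_{\eta'}\sqrt T\,m+KT)$. With probability at least $1-c_0/3$, it is at most $3/c_0$ times this mean. These two events and the event in (B.12) have a common point, and hence

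$$m^2\le\frac{48\alpha}{c_0}\big(K_{\eta'}\sqrt T\,m+KT\big).$$

It follows that $m\le K''\sqrt T$, where $K''$ depends neither on $T$ nor on $N$ and the points. By (B.4), $M_T(S)\le\mathbf E\|\Phi\mathbf 1_S\|_\infty\le K''\sqrt T$. $\square$

## APPENDIX C: CONSTRUCTION AND ANALYSIS OF THE COUPLING

**PROOF OF PROPOSITION 4.1.** For $t\ge0$, put

$$U_t:=A_t+Q,\qquad U_t':=t\mu+\sqrt{2t}\,\phi+Q.$$

Let $q$ be bounded with $\inf q>0$, and let

$$\kappa(q):=\min\{\mathcal E(u)+\langle q,(1-u)^2\rangle:u\in\mathbb D,\ \mu(u)=0\}.$$

By (B.3), $\mathbf Ee^{-U_t'(q)}=e^{-t\kappa(q)}\,\mathbf Ee^{-Q(q)}$. By (2.1),

$$\int_0^\infty\mathbf Ee^{-A_t(q)}\,dt=\langle1,(q-L)^{-1}1\rangle=\max_{v\ne0}\frac{\mu(v)^2}{\mathcal E(v)+\langle q,v^2\rangle}=\frac1{\kappa(q)}.$$

Independence now gives

$$\int_0^\infty\mathbf Ee^{-U_t(q)}\,dt=\int_0^\infty\mathbf Ee^{-U'_t(q)}\,dt<\infty.$$

Regard $U_t$ and $U'_t$ as vectors indexed by bounded functions $1,f_1,\dots,f_N$. The images of $dt\otimes\mathbf P$ under these two vectors have the same finite Laplace transform near $(1,0,\dots,0)$, so they coincide.

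Both vectors have first coordinate $t+Q(1)$. Substituting $s=t+Q(1)$, we obtain, for each bounded continuous $F$ and a.e. $s$,

$$\mathbf E[F(U_\theta);\,Q(1)<s]=\mathbf E[F(U'_\theta);\,Q(1)<s].$$

On the complementary event, $\theta=0$ and $U_0=U_0'$. Hence $\mathbf EF(U_\theta)=\mathbf EF(U'_\theta)$ for a.e. $s$. Both sides are continuous in $s$, so equality holds for all $s$. $\square$

**PROOF OF THEOREM 4.2.** Apply (4.2) with $s=T$ to the rational step functions over a countable generating algebra. Using a regular conditional distribution, we can extend the probability space by a copy $\xi'$ of $\xi$ such that, for these functions,

$$A_\theta(f)+Q(f)=\theta'\mu(f)+\sqrt{2\theta'}\,\phi'(f)+Q'(f)\quad\text{almost surely}.$$

Here primes indicate that $\xi$ is replaced by $\xi'$. Every term is continuous in probability under bounded $\mu$-a.e. convergence of $f$; for $Q$, this follows from (4.1). So the identity holds for every bounded $f$.

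Define $\mathbb G:=\sqrt2\,\phi'$. On centred functions,

$$\sqrt T(\mathbb G_T-\mathbb G)=(A_T-A_\theta)+(Q'-Q)+(\sqrt{2\theta'}-\sqrt{2T})\,\phi'.\tag{C.1}$$

We may assume that $\mathcal F$ is finite and consists of centred functions. Put $w:=\mathbf E\|\phi\|_{\mathcal F}$ and $z:=\mathbf E\|Q\|_{\mathcal F}$. The second term in (C.1) contributes at most $2z$. Since $|\theta'-T|\le|Q'(1)|$ and $\mathbf EQ(1)^2\le\tau^2/2$, the third contributes at most $C\sqrt\tau\,w$, by (G2).

For the first term, let $r(t):=\mathbf E\|A_t\|_{\mathcal F}$. Proposition 4.1 gives

$$\mathbf E\,r\big((s-Q(1))_+\big)\le C\sqrt{s+\tau}\,w+2z,\qquad s\ge0.$$

By stationarity, $r(t)\le r(u)+r(u+t)$ for all $u\ge0$. Take $u=\tau-Q(1)$ on the event $\{Q(1)\le\tau\}$, which has probability at least $1/2$. The last display, with $s=\tau$ and $s=\tau+t$, then yields

$$r(t)\le C(\sqrt{t+\tau}\,w+z).$$

Finally, $\theta$ is independent of $\mathbf X$, so

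$$\mathbf E\|A_T-A_\theta\|_{\mathcal F}=\mathbf E\,r(|T-\theta|)\le C(\sqrt\tau\,w+z).\qquad\square$$

**PROOF OF THEOREM 4.3.** (a) We have $\sigma_*^2\le2M^2$. By lower semicontinuity, $\sigma(f)\le\sigma_*\|f\|_1$ on $L^1$. Taking $f=u_\circ$ in the definition of $\sigma$ gives (PI).

Hence $G:=(-L)^{-1}$ is bounded on centred functions, and $\sigma^2(f)=2\langle f_\circ,Gf_\circ\rangle$. The trace computation in Lemma B.2 gives $\operatorname{tr}G\le\sigma_*^2$. So (HS) holds with $\tau\le2M^2$. Moreover, $\phi$ is a random element of $L^2$ with $\sqrt2\,\mathbf E\|\phi\|_\infty=M$, and

$$2Q(f)=\langle f,\phi^2\rangle-\mathbf E\langle f,\phi^2\rangle.$$

By approximation in $L^1$, it suffices to treat finite classes of bounded centred functions. In view of Theorem 4.2, we only need to show that

$$\mathbf E\|Q\|_{\mathcal F}\le2\,\mathbf E\|\phi\|_\infty\,\mathbf E\|\phi\|_{\mathcal F}.\tag{C.2}$$

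Let $\phi_1,\phi_2$ be independent copies of $\phi$. Since $\phi_1^2-\phi_2^2$ has the law of $2\phi_1\phi_2$, Jensen's inequality gives

$$\mathbf E\|Q\|_{\mathcal F}\le\mathbf E\max_{f\in\mathcal F}|\langle f,\phi_1\phi_2\rangle|.$$

For deterministic $u,v\in L^2$ and bounded $g$, define

$$B_t(u,v;g):=(4t)^{-1}\,\mathbf E\big[\Delta u\,\Delta v\,(g(X_0)+g(X_t))\big].$$

This expression is continuous in $v\in L^2$, and

$$\mathcal E_t(u,\phi_1\phi_2)=B_t(u,\phi_1;\phi_2)+B_t(u,\phi_2;\phi_1),\qquad B_t(u,v;g)^2\le\|g\|_\infty^2\,\mathcal E(u)\,\mathcal E(v).$$

Given $\phi_2$, the process $f\mapsto B_t(Gf,\phi_1;\phi_2)$ is linear, centred and Gaussian. The functions $e_k/\sqrt{\lambda_k}$ are orthonormal for $\mathcal E$, so its variance is at most

$$\|\phi_2\|_\infty^2\,\mathcal E(Gf)=\|\phi_2\|_\infty^2\,\mathbf E\phi(f)^2.$$

By (G1) and symmetry,

$$\mathbf E\max_{f\in\mathcal F}|\mathcal E_t(Gf,\phi_1\phi_2)|\le2\,\mathbf E\|\phi\|_\infty\,\mathbf E\|\phi\|_{\mathcal F}.$$

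As $t\downarrow0$, we have $\mathcal E_t(Gf,\phi_1\phi_2)\to\langle f,\phi_1\phi_2\rangle$. Fatou's lemma proves (C.2).

(b) By part (a) with $\mathcal F=\mathcal U$, the local times exist and are bounded. Let $\mathbf X,\phi_1,\phi_2$ be independent, and put

$$Z:=\|\phi_1\|_2^2+\|\phi_2\|_2^2,\qquad\theta:=(T-Z/2)_+,\qquad a:=\sqrt{2\theta},\qquad Y:=2\ell_\theta.$$

Proposition 4.1, applied conditionally on $\phi_2$, gives $(Y+\phi_1^2,\phi_2)\overset d=((a+\phi_1)^2,\phi_2)$. The law of $(Y,\phi_1,\phi_2)$ is symmetric in the two fields. Also $\mathbf EZ^2\le C\sigma_*^4$, and

$$\mathbf P(a^2<T)\le C\sigma_*^4/T^2,\qquad0\le\sqrt{2T}-a\le Z/\sqrt{2T}.$$

Apply Lemma B.3 with $a_0^2=T$ at finitely many points, and pass to the limit by (B.4). Replacing $a$ by $\sqrt{2T}$ costs at most $C\sigma_*^2(1+M/\sqrt T)$. Since $\ell_T\ge\ell_\theta$, we obtain

$$2\,\mathbf E\|\ell_T\|_\infty\ge\mathbf E(\sqrt{2T}+\phi^*)^2-C\sigma_*^2(1+M^2/T),\qquad\phi^*:=\operatorname{ess\,sup}\phi\ge0.$$

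By symmetry, $\mathbf E\phi^*\ge\frac12\mathbf E\|\phi\|_\infty=M/\sqrt8$. In any coupling, with $\mathbb G=\sqrt2\,\phi$,

$$\sqrt T\,\|\mathbb G_T-\mathbb G\|_{\mathcal U}=\|\ell_T-T-\sqrt{2T}\phi\|_\infty\ge\|\ell_T\|_\infty-T-\sqrt{2T}\,\phi^*.$$

The right-hand side has mean at least $M^2/16-C\sigma_*^2(1+M^2/T)$. If $c$ is small enough, this is at least $M^2/32$. $\square$

**PROOF OF COROLLARY 4.4.** By (2.2), the operator $f\mapsto P_tf_\circ$ has a bounded kernel. So an eigenbasis exists, and $\sum_ke^{-t\lambda_k}e_k^2\le Ct^{-n/2}e^{-ct}$ a.e. Integration against $t^{\gamma-1}dt$ gives

$$\sum_k\lambda_k^{-\gamma}e_k^2\in L^\infty\qquad\text{for all }\gamma>n/2.\tag{C.3}$$

(a) Choose $\beta>0$ with $1-2\beta>n/2$. By (C.3), the field $\phi_\beta:=\sum_k\lambda_k^{\beta-1/2}\xi_ke_k$ has bounded pointwise variance. Hence $\mathbf E\|\phi_\beta\|_p<\infty$ for every $p<\infty$. Interpolation in (2.2) gives $\|P_tf_\circ\|_\infty\le Ct^{-n/(2p)}e^{-ct/p}\|f\|_p$. For $p>n/(2\beta)$, $p\ge1$, the formula

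$$\phi=\Gamma(\beta)^{-1}\int_0^\infty t^{\beta-1}P_t\phi_\beta\,dt$$

then shows that $\mathbf E\|\phi\|_\infty<\infty$. Now apply Theorem 4.3.

(b) Take $\gamma=2$ in (C.3). This gives (HS) and, by (4.1), $\mathbf EQ(f_\circ)^2\le C\|f\|_2^2$. By (PI), also $\sigma^2(f)\le C\|f\|_2^2$. Apply (G4) to both terms in Theorem 4.2. $\square$

**PROOF OF COROLLARY 4.6.** Let $k_t(y,z)$ be the kernel of $f\mapsto P_tf_\circ$, and let $G(y,z):=\int_0^\infty k_t(y,z)\,dt$. From (2.2) and $\|k_t(y,\cdot)\|_1\le2$, we get

$$\|k_t(y,\cdot)\|_\infty\le Ct^{-d/2}e^{-ct},\qquad\|k_t(y,\cdot)\|_2\le Ct^{-d/4}e^{-ct}.$$

Let $f=\mathbb K_{\mathbf h}(\cdot-x)$ and $v=V_{\mathbf h}$, so that $\|f\|_1\le C$ and $\|f\|_\infty\le C/v$. Minkowski's inequality, with the time integral split at $v^{2/d}$, yields

$$\Big(\int|f(z)|\,G(y,z)^2\,\mu(dz)\Big)^{1/2}\le C\int_0^\infty\min(v^{-1/2}t^{-d/4},t^{-d/2})\,e^{-ct}\,dt\le C\psi_d^2(v).$$

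Consequently,

$$2\,\mathbf EQ(f)^2=\iint f(y)f(z)\,G(y,z)^2\,\mu(dy)\mu(dz)\le C\psi_d^4(v).$$

The Cauchy–Schwarz inequality likewise gives $\sigma^2(f)\le C\psi_d^2(v)$.

Since $\psi_d\ge1$, the variables $Q(f_\circ)/\psi_d^2(v)$ and $\mathbb G(f)/\psi_d^2(v)$ are bounded in $L^2(\mathbf P)$, uniformly in $(x,\mathbf h)$. As maps from $\mathbb T^d\times[T^{-3},1]^d$ to $L^2(\mathbf P)$, they are Lipschitz with a constant polynomial in $T$, by (4.1) and (PI). Their metric entropy is therefore at most $C\log(CT/\varepsilon)$ for $\varepsilon$ below their diameter. By (G4), both expected suprema are at most $C\log T$.

It remains to apply Theorem 4.2 to a countable dense subset of the functions $f/\psi_d^2(v)$ and to note that $\widehat\rho_{\mathbf h}(x)-\mathbf E\widehat\rho_{\mathbf h}(x)=T^{-1/2}\mathbb G_T(f)$. $\square$

## REFERENCES

[1] BAKRY, D., GENTIL, I. and LEDOUX, M. (2014). *Analysis and Geometry of Markov Diffusion Operators.* Springer, Cham.

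[2] BARLOW, M. T. and PERKINS, E. A. (1988). Brownian motion on the Sierpiński gasket. *Probab. Theory Related Fields* **79** 543–623.

[3] BAUERSCHMIDT, R., HELMUTH, T. and SWAN, A. (2021). The geometry of random walk isomorphism theorems. *Ann. Inst. Henri Poincaré Probab. Stat.* **57** 408–454.

[4] BECK, J. (1985). Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. Verw. Gebiete* **70** 289–306.

[5] BHATTACHARYA, R. N. (1982). On the functional central limit theorem and the law of the iterated logarithm for Markov processes. *Z. Wahrsch. Verw. Gebiete* **60** 185–201.

[6] DEO, N. (2022). Donsker theorems for occupation measures of multi-dimensional periodic diffusions. arXiv:2211.08051.

[7] DING, J., LEE, J. R. and PERES, Y. (2012). Cover times, blanket times, and majorizing measures. *Ann. of Math.* **175** 1409–1471.

[8] EISENBAUM, N., KASPI, H., MARCUS, M. B., ROSEN, J. and SHI, Z. (2000). A Ray–Knight theorem for symmetric Markov processes. *Ann. Probab.* **28** 1781–1796.

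[9] LE JAN, Y. (2011). *Markov Paths, Loops and Fields. Lecture Notes in Math.* **2026**. Springer, Heidelberg.

[10] LEDOUX, M. and TALAGRAND, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

[11] MARCUS, M. B. and ROSEN, J. (1992). Sample path properties of the local times of strongly symmetric Markov processes via Gaussian processes. *Ann. Probab.* **20** 1603–1684.

[12] MAUREY, B. (1974). *Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. Astérisque* **11**.

[13] MERLEVÈDE, F. and RIO, E. (2015). Strong approximation for additive functionals of geometrically ergodic Markov chains. *Electron. J. Probab.* **20** no. 14.

[14] PENGEL, A. and BIERKENS, J. (2021). Strong invariance principles for ergodic Markov processes. arXiv:2111.12603.

[15] PISIER, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis. Lecture Notes in Math.* **1206** 167–241. Springer, Berlin.

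[16] ROHDE, A. and STRAUCH, C. (2010). Uniform central limit theorems for multidimensional diffusions. arXiv:1010.3604.

[17] STRAUCH, C. (2018). Adaptive invariant density estimation for ergodic diffusions over anisotropic classes. *Ann. Statist.* **46** 3451–3480.

[18] SZNITMAN, A.-S. (2012). An isomorphism theorem for random interlacements. *Electron. Commun. Probab.* **17** no. 9.

[19] SZNITMAN, A.-S. (2013). On scaling limits and Brownian interlacements. *Bull. Braz. Math. Soc.* **44** 555–592.

[20] TALAGRAND, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159** 99–149.

[21] VAN DER VAART, A. W. and VAN ZANTEN, H. (2005). Donsker theorems for diffusions: Necessary and sufficient conditions. *Ann. Probab.* **33** 1422–1451.

[22] WU, L. (2000). A deviation inequality for non-reversible Markov processes. *Ann. Inst. Henri Poincaré Probab. Stat.* **36** 435–445.
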